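\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\ord}{ord}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}
\title{Polynomial optimization in intrinsic quadratic time without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bank, Giusti, Heintz and Safey El Din find a global minimizer of a polynomial on a smooth real variety in time cubic in an intrinsic degree. They assume that a minimizer exists and that the critical locus satisfies a regularity condition.

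\noindent We attach a degree $\delta$ to the minimization of a polynomial on an arbitrary closed semialgebraic set. It is built from the number of complex critical points of one perturbed barrier function. In the earlier setting, and in generic coordinates, it is at most the earlier degree times a polynomial factor.

\noindent We give a probabilistic algorithm of arithmetic complexity quadratic in $\delta$ which computes the infimum, decides whether it is attained and, if so, returns a minimizer. In cubic time we find all isolated local minimizers, degenerate or not, and sample points for all sign conditions on an arbitrary family of polynomials.
\end{abstract}

\section{Introduction}

We give probabilistic algorithms of intrinsic complexity for minimizing a polynomial $G$ in $n$ variables on a closed semialgebraic set $S$. The set $S$ is described by sign conditions on $s$ polynomials inside a smooth real variety with $p\ge0$ equations. Since $p=0$ is allowed, $S$ may be any closed semialgebraic set defined over $\Q$. Let the polynomials have degree at most $d$ and coefficients of bit length at most $h$, let them be given by a circuit of size $L$, and put $\nu:=n(s+1)d$. Our main result, Theorem~\ref{t:global}, computes $\inf_SG$, decides attainment and finds a point in every connected component of the set of minimizers with
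\[
L\,(\nu\log h)^{O(1)}\,\delta^2
\]
arithmetic operations and comparisons in $\Q$. The degree $\delta$ is defined in Subsection~\ref{ss:not}. For $p=0$ it is just the number of complex critical points of a generically perturbed logarithmic barrier function.

The closest earlier result is that of Bank, Giusti, Heintz and Safey El Din \cite[Section 3.2.2]{BGHS}. For $s=0$ they find a global minimizer in time $L(nd)^{O(1)}\delta_*^3$, where $\delta_*$ is their system degree. They require that the minimum be attained, and they impose on the critical locus a regularity hypothesis, Condition~B. We remove both requirements, admit singular equations and inequalities, and lower the exponent from three to two. In their setting we have $\delta\le n^2d\,\delta_*$ in generic coordinates (Proposition~\ref{p:compare}), and their task can be solved without the factor $\log h$. We also remove Condition~A from their theorem on sign conditions, and Conditions~B and~C from their theorem on isolated local minimizers, at a cost cubic in $\delta$ (Theorems~\ref{t:signs} and~\ref{t:local}).

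General algorithms with singly exponential worst case bounds are found in \cite{BPR}. Greuet and Safey El Din \cite{GS} compute the infimum and decide attainment on reduced equidimensional varieties with finitely many singular points, in time essentially cubic in $((p+1)d)^n$. Jeronimo and Perrucci \cite{JP} treat basic closed sets whose set of minimizers has a compact component, at a cost cubic in a B\'ezout number for each set of active constraints. Safey El Din and Spaenlehauer \cite{SS} use polar degrees to bound the cost of computing critical points on smooth varieties. Recent B\'ezout type bounds for sampling the complement of a smooth hypersurface are in \cite{BGS}. We know of no earlier intrinsic bound for optimization on arbitrary closed semialgebraic sets.

In the worst case $\delta\le\binom{n+s}{n-p}d^n$. Thus for $s=0$ our bound is quadratic in $\binom npd^n$. When $s$ is much larger than $n$, the worst case dependence on $s$ is better in \cite{JP}. Our aim is a bound that follows the instance: $\delta$ can be polynomial in $n$ while the B\'ezout number is exponential, and the number of critical points also gives a lower bound (Subsection~\ref{ss:size}). We make no claim on bit complexity.

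The method avoids both the enumeration of active sets and towers of infinitesimals. We show that all limits needed for optimization are end points of \emph{one} complex curve of critical points. This rests on a bound for the dimension of a limit variety (Lemma~\ref{l:dim}). For $G=0$ that bound belongs to the theory of characteristic varieties \cite{KK,Gi,BMM}, and for $s=0$ such limits were applied to optimization by Maxim, Rodriguez and Wang \cite{MRW}. We prove directly the mixed case that we need. The link with real points is a known sequential optimality condition \cite{AMS}. Related ideas are the use of tangency curves to detect infima \cite{Ph} and of routing functions to sample open sets \cite{CHHS}. Real barrier paths, which exist only under additional hypotheses, are studied in \cite{BM}.

\subsection{Notions and notations}\label{ss:not}

The degree of a locally closed subset of an affine space is the sum of the degrees of the irreducible components of its closure. It satisfies the B\'ezout Inequality and does not increase under linear projections or on passing to an open subset \cite{He}.

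Throughout, $G,F_1,\dots,F_p,P_1,\dots,P_s\in\Q[X_1,\dots,X_n]$, with $0\le p\le n$ and $s\ge0$, have degree at most $d\ge2$. They are the outputs of a circuit of size $L$ which divides only by rational constants. We are also given a bound $h\ge4$ for the bit lengths of a common denominator of their coefficients and of the corresponding numerators. If the circuit starts from the constants $0$ and $1$, one may take $\log h=O(L)$.

Let $V:=\{F_1=\dots=F_p=0\}\subset\C^n$ and $V_\R:=V\cap\R^n$. Let $J$ be the Jacobian matrix of $F_1,\dots,F_p$, and let $M$ be the manifold of points of $V$ where $J$ has rank $p$. For $x\in M$ we denote by $N_x\subset\C^n$ the row space of $J(x)$. We always assume $M\neq\emptyset$ and the following.

\medskip\noindent{\bf Condition R.} {\it $V_\R$ is contained in $M$, and $U:=\{x\in M\mid P_1(x)\cdots P_s(x)\ne0\}$ is dense in $M$.}\medskip

This does not restrict the sets we can treat, because for $p=0$ it only says that no $P_i$ is the zero polynomial. The $F_j$ merely allow us to profit from equations known to be regular. For $s=0$ it is the standing smoothness assumption of \cite{BGHS}.

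Let $\mathcal Q$ be the space of complex polynomials of degree at most two. The \emph{barrier degree} $\mu$ is the maximal number of nondegenerate critical points on $U$ of
\[
G+q+u_1\log P_1+\dots+u_s\log P_s,\qquad q\in\mathcal Q,\ u\in\C^s .
\]
Only the differential of this function matters, and it is single valued. The number $\mu$ is invariant under affine changes of coordinates and depends only on $M$ and the restrictions of $G$ and the $P_i$ to it. For $G=0$ and $s=0$ it is the generic Euclidean distance degree \cite{DHOST}. Let $\delta_F$ be the maximal degree of the sets $\{F_1=\dots=F_j=0,\ \operatorname{rk}J=p\}$, $0\le j\le p$. The \emph{degree} of our problem is
\[
\delta:=\max\{\mu,\delta_F\}.
\]
Introduce $p$ Lagrange multipliers and $s$ unknowns $\lambda_i$ with $\lambda_iP_i=u_i$. The critical points are then given by $p$ equations of bidegree at most $(d,0)$ and $n+s$ equations of bidegree at most $(d,1)$. The bihomogeneous B\'ezout theorem yields $\delta\le\binom{n+s}{n-p}d^n$. In particular, powers of $\log\delta$ are absorbed by $\nu^{O(1)}$.

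\subsection{Algorithmic tools}\label{ss:tools}

Time means the number of arithmetic operations and comparisons in $\Q$. A \emph{univariate representation} of a finite set $Y$, with respect to a polynomial $g$ that separates its points, consists of $w=\prod_{y\in Y}(T-g(y))\in\Q[T]$ and of $v_i\in\Q[T]$ of smaller degree with $y_i=v_i(g(y))$. A real point is specified by an isolating interval for a root of $w$. We use the following known results, where $\widetilde O$ hides logarithmic factors.

\begin{theorem}\label{t:tools}
Let $H_1,\dots,H_m,Q$ be polynomials over $\Q$ in $m$ variables, of degree at most $D\ge2$, given by a circuit of size $L'$. Let $\Omega$ be the open set where neither $Q$ nor the Jacobian determinant of the $H_j$ vanishes.
\begin{enumerate}
\item[(i)] {\rm(\cite{GLS}; see also \cite{GHM})} A bounded error probabilistic algorithm computes a univariate representation of $\{H_1=\dots=H_m=0\}\cap\Omega$ in time $L'(mD)^{O(1)}\delta'^2$. Here $\delta'$ is the maximal degree of the sets $\{H_1=\dots=H_j=0\}\cap\Omega$.
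\item[(ii)] {\rm(\cite{GLS,Sch})} Let the $H_j$ also depend on a parameter $t$. A representation of $r$ simple solutions at $t=t_0$, with respect to a linear form, lifts modulo $(t-t_0)^k$ in time $L'm^{O(1)}\widetilde O(rk)$.
\item[(iii)] {\rm(\cite{Pe})} The sign vectors taken by $k$ univariate polynomials at the real roots of a nonzero polynomial, all of degree at most $r$, can be listed in time $k\,\widetilde O(r^2)$.
\item[(iv)] {\rm(\cite{NR})} The roots of a monic polynomial of degree $r$ with coefficients of modulus below $2^\tau$ can be approximated within $2^{-\tau}$ in time $r(\log(r+\tau))^{O(1)}$.
\item[(v)] {\rm(\cite[Theorem 14.16]{BPR})} Consider a first order formula over $\R$ with a bounded number of quantifier blocks, $m$ variables and $k$ polynomials of degree at most $D$. It is equivalent to a quantifier free formula with $(kD)^{m^{O(1)}}$ polynomials of degree $D^{m^{O(1)}}$. Integer coefficients of bit length $\tau$ give integer coefficients of bit length $\tau D^{m^{O(1)}}$.
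\end{enumerate}
\end{theorem}

The hypothesis of \cite{GLS} that the $H_j$ form a reduced regular sequence is automatic on $\Omega$. Given a representation of $r$ points and a second separating element $g$, reduced modulo $w$, the traces of $g^k$ and $X_ig^k$, $k\le r$, give the representation with respect to $g$ in time $m\,\widetilde O(r^2)$.

Call a formula \emph{short} if it has a bounded number of blocks and $\nu^{O(1)}$ variables and polynomials, of degree $2^{\nu^{O(1)}}$ and bit length $h2^{\nu^{O(1)}}$. Complex variables count as pairs of real ones. We use (v) in two ways.

\paragraph{Random choices.} Our genericity requirements say that explicitly defined sets or their closures are finite, equal or disjoint, that a function separates a finite set, or that a fibre of an \'etale map to an affine space has maximal cardinality. All are short formulas. Indeed, closures may be taken in the Euclidean topology, finite means discrete, and the last requirement means that the fibre varies upper semicontinuously. An exceptional set with empty interior therefore lies in a hypersurface of degree $2^{\nu^{O(1)}}$, whatever the size of the coefficients. By the Schwartz--Zippel lemma, random integers with $\nu^{O(1)}$ bits meet the requirements of all subroutine calls with high probability. By a \emph{probabilistic algorithm} we mean one which, with probability at least $3/4$, gives a correct answer within the stated time.

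When we choose $q\in\mathcal Q$, we draw its coefficients from a range $\{1,\dots,N\}$ and add $(n+1)^2N(1+\|X\|^2)$. Thus $q\ge1+\|X\|^2$ on $\R^n$ in all our algorithms.

\paragraph{Real algebraic numbers.} Call a real number \emph{short} if it is a boundary point of a subset of $\R$ defined by a short formula. By (v), a nonzero short number has modulus between $\eps$ and $1/\eps$, where $\eps=2^{-h2^{\nu^{O(1)}}}$. Such an $\eps$ is obtained by $\nu^{O(1)}+\log h$ squarings. Suppose that a set of $r$ points is defined by a short formula and represented with respect to one of our random linear forms. The representation then has bit length $h2^{\nu^{O(1)}}$. By (iv), we can approximate the points to $h2^{\nu^{O(1)}}$ bits and evaluate the input polynomials there in time $L(\nu\log h)^{O(1)}r^2$. This isolates the real points and decides all signs and comparisons of these values exactly. The parameter $h$ enters only through these operations.

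\section{Inequalities}

For $t\ne0$, $u\in\C^s$ and $q\in\mathcal Q$ put
\[
\Psi:=\frac Gt+q+\sum_iu_i\log P_i,\qquad
\gamma(x,t,u):=\frac{\nabla G(x)}t+\sum_iu_i\frac{\nabla P_i(x)}{P_i(x)},
\]
and let $\Crit(t,u,q)$ be the set of critical points of $\Psi$ on $U$. Our basic object is
\[
\Lambda^\circ:=\{(x,\xi,t,u)\mid x\in U,\ t\neq0,\ \xi\in\gamma(x,t,u)+N_x\}
\]
together with its closure $\Lambda$ in $\C^{2n+1+s}$. The set $\Lambda^\circ$ is smooth, of pure dimension $n+s+1$, and open in $\Lambda$. We write $\Lambda^\circ_{t,u}$ and $\Lambda_{t,u}$ for the fibres in $\C^{2n}$. A point $x$ lies in $\Crit(t,u,q)$ exactly when $(x,-\nabla q(x))\in\Lambda^\circ_{t,u}$. It is nondegenerate exactly when the graph of $-\nabla q$ meets $\Lambda^\circ_{t,u}$ transversally there. Let
\[
Z_q:=\{(x,t,u)\mid(x,-\nabla q(x),t,u)\in\Lambda\},
\]
and let $Z_q^\circ$ be the open subset where $t\ne0$ and $x$ is a nondegenerate point of $\Crit(t,u,q)$. It is \'etale over the $(t,u)$--space. Finally, $\mathcal I$ and $\mathcal I^\circ$ denote the total spaces of the families $Z_q$ and $Z_q^\circ$, $q\in\mathcal Q$.

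\begin{lemma}\label{l:generic}
For generic $q$, the set $Z_q^\circ$ is dense in $Z_q$. For generic $(t,u,q)$, the set $\Crit(t,u,q)$ consists of $\mu$ nondegenerate points, and these avoid any prescribed nowhere dense subvariety of $\mathcal I$.
\end{lemma}
\begin{proof}
A polynomial $q\in\mathcal Q$ is determined by its gradient at $x$, its Hessian $A$ and its constant term. So $\mathcal I$ is the product of $\Lambda$ with an affine space, and has pure dimension $s+1+\dim\mathcal Q$. Over a fixed point of $\Lambda^\circ$, varying $A$ adds an arbitrary symmetric form to the Hessian of $\Psi$ on $T_xM$. Hence $\mathcal I^\circ$ is dense in $\mathcal I$, and $\dim(Z_q\setminus Z_q^\circ)\le s$ for generic $q$. Every component of $Z_q$ has dimension at least $s+1$, since $Z_q$ is cut out of $\Lambda$ by $n$ equations. This proves the first claim.

A nowhere dense subvariety of $\mathcal I$ cannot dominate the $(t,u,q)$--space. As $\mathcal I^\circ$ is \'etale over that space, its generic fibre has the maximal cardinality. Multiplying $\Psi$ by $t$ shows that this maximum is $\mu$.
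\end{proof}

\begin{lemma}\label{l:degree}
A locally closed set $K\subset\C^{2n}$ of pure dimension $n$ meets the graph of $-\nabla q$, for generic $q$, transversally in $\deg K$ points. Consequently $\mu=\max_{t\neq0,\,u}\deg\Lambda^\circ_{t,u}$.
\end{lemma}
\begin{proof}
The points at infinity of $K$ form a set of dimension $n-1$ in $\PP^{2n-1}$, on which space the symplectic group acts transitively. Since $2(n-1)<2n-1$, the projectivization of a generic Lagrangian subspace misses this set. The subspaces $\{\xi+Ax=0\}$ with $A$ symmetric are dense among the Lagrangian ones. So for generic $A$ the map $(x,\xi)\mapsto\xi+Ax$ is finite of degree $\deg K$ on $\overline K$. Its generic fibres are reduced and lie in $K$, and they are the intersections in question. For the last claim, note also that no linear section has more than $\deg K$ isolated points.
\end{proof}

The next lemma shows that one additional parameter costs only a polynomial factor.

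\begin{lemma}\label{l:family}
Let $\beta(x,\tau)$ be a vector of $n$ polynomials in $\tau$ of degree at most $e\ge1$, whose coefficients are regular functions on $U$. Put
\[
\mathcal L:=\{(x,\xi,\tau)\mid x\in U,\ \xi\in\beta(x,\tau)+N_x\}.
\]
If all but finitely many fibres $\mathcal L_\tau$ have degree at most $\mu$, then $\deg\mathcal L\le e(n+1)\mu$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the ring of regular functions on $\{(x,\zeta)\mid x\in U,\ \zeta\in N_x\}$. Let $\mathcal E_k\subset\mathcal O[\tau]$ be the $\C$--span of the products of at most $k$ of the functions $x_i$, $\beta_i+\zeta_i$, $\tau$. Then $\dim\mathcal E_k$ is the affine Hilbert function of $\overline{\mathcal L}$, so
\[
\dim\mathcal E_k\sim\deg\mathcal L\cdot k^{n+1}/(n+1)! .
\]
Let $r_k$ be the rank of $\mathcal E_k$ over $\C(\tau)$. For $\tau_0$ outside a countable set, the specialization of $\mathcal E_k$ at $\tau_0$ has dimension $r_k$ for all $k$. Thus $r_k$ is the Hilbert function of $\overline{\mathcal L_{\tau_0}}$, and $r_k\le(\mu+o(1))k^n/n!$.

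Expand the elements of $\mathcal E_k$ in a $\C$--basis of $\mathcal O$. Suitable $r_k$ coordinates determine them, and each coordinate is a polynomial in $\tau$ of degree at most $ek$. Hence $\dim\mathcal E_k\le(ek+1)r_k$. Now let $k\to\infty$.
\end{proof}

\begin{corollary}\label{c:change}
Deleting some $P_i$, or replacing $G$ by $0$, does not increase $\mu$. Adjoining a polynomial $P_0\in\C G+\mathcal Q$ that vanishes on no component of $M$ multiplies $\mu$ by at most $(n+1)(d+1)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:generic}, the generic critical points for the reduced data are nondegenerate and lie in $U$. They persist when a small multiple of $\log P_i$ or of $G$ is added, and rescaling gives the first claim.

For the second, fix $t\neq0$ and $(u_0,u)$, and take $\beta=\gamma(x,t,u)+\tau\nabla P_0$ in Lemma~\ref{l:family}. All fibres $\mathcal L_\tau$ but at most one are affinely isomorphic to sets $\Lambda^\circ_{t',u}$, so $\deg\mathcal L\le(n+1)\mu$. The set $\Lambda^\circ_{t,(u_0,u)}$ of the enlarged family is a linear projection of $\mathcal L\cap\{\tau P_0=u_0,\ P_0\ne0\}$. Conclude by the B\'ezout Inequality and Lemma~\ref{l:degree}.
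\end{proof}

\subsection{Converting iterated limits into a single one}

The \emph{zero pattern} of a point $z$ is $I(z):=\{i\mid P_i(z)=0\}$. For an index set $I$ put $V_I:=\{x\in V_\R\mid P_i(x)=0,\ i\in I\}$. The following multiplier rule needs no constraint qualification. It is a form of the condition in \cite{AMS}, and the proof is the usual penalty argument.

\begin{lemma}\label{l:multiplier}
Let $z\in V_\R$, $I=I(z)$ and $t>0$. Let $u\in\R^s$ satisfy $u_i=0$ for $i\in I$, and let $\phi$ be a real polynomial. If $z$ is a local minimizer of
\[
f:=G/t+\phi+\sum_{j\notin I}u_j\log|P_j|
\]
on $V_I$, then $(z,-\nabla\phi(z),t,u)\in\Lambda$.
\end{lemma}
\begin{proof}
For $x\in U$, $\lambda\in\C^s$ and $\zeta\in N_x$ we have
\begin{equation}\label{e:param}
\Bigl(x,\ t^{-1}\nabla G(x)+\sum_i\lambda_i\nabla P_i(x)+\zeta,\ t,\ (\lambda_iP_i(x))_i\Bigr)\in\Lambda .
\end{equation}
Since $U$ is dense in $M$, this holds for all $x\in M$.

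Take a small closed ball around $z$ in which $f$ is smooth and $z$ minimizes $f$ on $V_I$. Let $x_k$ minimize $f+\|x-z\|^2+k\sum_{i\in I}P_i^2$ on the part of $V_\R$ in this ball. Then
\[
f(x_k)+\|x_k-z\|^2+k\sum_{i\in I}P_i(x_k)^2\le f(z).
\]
Any cluster point of $(x_k)$ lies in $V_I$ and therefore equals $z$. So $x_k\to z$, and the same inequality gives $kP_i(x_k)^2\to0$ for $i\in I$.

Put $\lambda_i=2kP_i(x_k)$ for $i\in I$ and $\lambda_j=u_j/P_j(x_k)$ otherwise. For large $k$, the Lagrange condition on the manifold $V_\R$ and \eqref{e:param} show that
\[
\bigl(x_k,\ -\nabla\phi(x_k)-2(x_k-z),\ t,\ (\lambda_iP_i(x_k))_i\bigr)\in\Lambda .
\]
These points converge to $(z,-\nabla\phi(z),t,u)$.
\end{proof}

We shall study limits by means of divisors. Let $K$ be a proper irreducible closed subvariety of an irreducible variety. The normalized blow-up along $K$ contains a prime divisor $E$ which maps onto $K$. We call $E$ a \emph{divisor over $K$} and work near a general point of it. There $E=\{\sigma=0\}$ for a local coordinate $\sigma$, and each of finitely many given nonzero rational functions $f$ is a unit times $\sigma^{\ord f}$. We call a $1$--form \emph{negligible} if it is holomorphic there and its pullback to $E$ is zero.

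\begin{lemma}\label{l:forms}
Let $f\neq0$ and $g$ be rational functions.
\begin{enumerate}
\item[(a)] If $g$ vanishes on $E$, then $g\,d\log f$ is negligible.
\item[(b)] If $\ord f\ne0$ and $g\,d\log f-\kappa\,d\sigma/\sigma$ is holomorphic for some $\kappa\in\C$, then $g-\kappa/\ord f$ vanishes on $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The form $d\log f-(\ord f)\,d\sigma/\sigma$ is holomorphic. In (a) we thus get a holomorphic multiple of $d\sigma$ plus $\sigma$ times a holomorphic form. In (b), evaluation on the vector field $\sigma\,\partial/\partial\sigma$ gives $g\cdot(\ord f+O(\sigma))=\kappa+O(\sigma)$.
\end{proof}

\begin{lemma}\label{l:dim}
For every $u^0\in\C^s$ we have $\dim\Lambda_{0,u^0}\le n$.
\end{lemma}
\begin{proof}
Let $K$ be a component of $\Lambda_{0,u^0}$. Choose a component of $\Lambda$ containing it and a divisor $E$ over $K$. The functions $t$ and $u_i-u_i^0$ vanish on $E$, and $\alpha:=\sum_j\xi_j\,dx_j$ is holomorphic. Since $N_x$ annihilates $T_xM$,
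\[
\alpha=t^{-1}dG+\sum_iu_i\,d\log P_i .
\]
By Lemma~\ref{l:forms}(a), the form $dG=t\alpha-\sum tu_i\,d\log P_i$ is negligible. So $G$ has a constant value $c$ on $E$. With $\theta:=\sum u_i^0\,d\log P_i$, the same lemma shows that $\alpha-t^{-1}dG-\theta$ is negligible.

If $G-c$ is identically zero, put $\theta':=\theta$. Otherwise $\ord(G-c)>0$, and
\[
t^{-1}dG=\frac{G-c}{t}\,d\log(G-c)
\]
is a constant multiple of $d\sigma/\sigma$ plus a holomorphic form. By Lemma~\ref{l:forms}(b) and then (a), it differs by a negligible form from $\kappa'\,d\log(G-c)$ for some $\kappa'\in\C$. In this case put $\theta':=\theta+\kappa'\,d\log(G-c)$.

In both cases $\theta'$ is closed and $\alpha-\theta'$ is negligible. Hence $\theta'$ is holomorphic and the pullback of $\alpha$ to $E$ is closed. The map $E\to K$ is generically a submersion, so the symplectic form $d\alpha=\sum d\xi_j\wedge dx_j$ vanishes on the general tangent space of $K$. An isotropic subspace of $\C^{2n}$ has dimension at most $n$.
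\end{proof}

Fix $u^0$. For $q\in\mathcal Q$ and $b\in\C^s$ put
\[
Y:=\{x\mid(x,0,u^0)\in Z_q\},\qquad
\Gamma^\circ:=\{(x,t)\mid(x,t,u^0+tb)\in Z_q^\circ\},
\]
and let $\Gamma\subset\C^{n+1}$ be the closure of the curve $\Gamma^\circ$. The set $Y$ contains the limits of critical points along \emph{all} ways in which $(t,u)$ can approach $(0,u^0)$. We now show that one generic line produces them all, possibly on non-real branches.

\begin{proposition}\label{p:curve}
For generic $(q,b)$ we have
\[
\Gamma\cap\{t=0\}=Y\times\{0\},\qquad\#Y\le\mu,\qquad\deg\Gamma\le2(n+1)\mu .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{l:dim}, each map $(x,\xi)\mapsto\xi+Ax$ has finite fibres on $\Lambda_{0,u^0}$ over generic points of $\C^n$. So $Y$ is finite for generic $q$. By Lemma~\ref{l:generic}, $Z_q$ has pure dimension $s+1$ and $Z_q\setminus Z_q^\circ$ has smaller dimension. Hence a nonzero polynomial $\Theta(t,u)$ vanishes on the latter set. For generic $b$, the polynomial $\Theta(t,u^0+tb)$ is not zero.

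Let $y\in Y$. The set $Z_q\cap\{u=u^0+tb\}$ is cut out of $Z_q$ by $s$ equations, so it has a component of positive dimension through $(y,0,u^0)$. Since $Y$ is finite, $t$ is not constant on this component. Therefore $\Theta$ does not vanish identically on it, and a dense part of it lies in $Z_q^\circ$. Thus $(y,0)\in\Gamma$. The converse inclusion holds because $Z_q$ is closed.

The curve $\Gamma^\circ$ is \'etale over the $t$--line with at most $\mu$ sheets, whence $\#Y\le\mu$. Finally, apply Lemma~\ref{l:family} to $\beta=t\,(\gamma(x,t,u^0+tb)+\nabla q(x))$, which has degree at most two in $t$. Its hypothesis holds by Lemma~\ref{l:degree}, and $\Gamma^\circ$ is an open subset of $\mathcal L\cap\{\xi=0\}$.
\end{proof}

\subsection{Computing the end points of the curve}\label{ss:compute}

Let $u^0\in\{0,-1\}^s$. Choose at random $q$, $b$, a value $t_0$, a linear form $\ell$ and a $(p\times n)$--matrix $B$.

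\paragraph{One fibre.} Put $\Delta:=\det(BJ^T)$ and abbreviate $\gamma=\gamma(x,t,u^0+tb)$. For $x\in U$ with $\Delta(x)\ne0$ and $\eta\in\C^p$, the unique $\xi\in\gamma+N_x$ with $B\xi=\eta$ is
\[
\Xi(x,\eta,t):=\gamma+J^T(BJ^T)^{-1}(\eta-B\gamma).
\]
Consider the square system in $(x,\eta)$
\begin{equation}\label{e:system}
F_1=\dots=F_p=0,\qquad tQ\cdot(\Xi+\nabla q)=0,\qquad Q:=\Delta P_1\cdots P_s\ne0 .
\end{equation}
Its equations are polynomials of degree $O(\nu)$ with a circuit of size $L\nu^{O(1)}$. By Lemma~\ref{l:generic}, at $t=t_0$ it has exactly $\mu$ solutions, all simple. They correspond to the points of $\Crit(t_0,u^0+t_0b,q)$.

The first $p$ intermediate sets of this system have degree at most $\delta_F$. Each later one is the image, under $(x,\xi)\mapsto(x,B\xi)$, of an open part of a \emph{linear} section of $\Lambda^\circ_{t_0,u^0+t_0b}$. By Lemma~\ref{l:degree} it has degree at most $\mu$. So Theorem~\ref{t:tools}(i) computes the fibre in time $L\nu^{O(1)}\delta^2$. In particular we learn $\mu$.

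\paragraph{Lifting.} Let $g(x,t)$ be a polynomial of degree at most $d+1$, with a circuit of size $L\nu^{O(1)}$, which separates the fibre. Let $x^{(1)}(t),\dots,x^{(\mu)}(t)$ be the branches of $\Gamma$ and $g_j:=g(x^{(j)},t)$. Define elements of $\Q(t)[T]$ by
\[
w_g:=\prod_j(T-g_j),\qquad w_{g,i}:=w_g\cdot\sum_j\frac{x_i^{(j)}}{T-g_j}.
\]
Each of their coefficients has at most as many poles on $\PP^1$ as $g$ and $x_i$ have together on the smooth projective model of $\Gamma$. That number is at most $D:=2(n+1)(d+2)\mu$.

Adjoin the equation $T=g$ to \eqref{e:system}, represent the fibre with respect to $T$, and lift it modulo $(t-t_0)^{2D+1}$. Note that $w_{g,i}$ is the remainder of $v_i\,\partial w_g/\partial T$ modulo $w_g$. We recover each of the $(n+1)\mu$ coefficients by Pad\'e approximation in time $\widetilde O(D)$. The total time is $L\nu^{O(1)}\mu^2$.

\paragraph{The limit.} This step is standard (compare \cite{JP}). Let $w_g^*\in\Q[T]$ be the lowest nonzero coefficient of the Laurent expansion of $w_g$ at $t=0$. Its roots are the finite limits of the $g_j$.

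Take $g=\ell$. Outside $O(\mu^2)$ hyperplanes, $\ell$ separates both the fibre and $Y$, and it does not annihilate the leading coefficient of any Puiseux branch $x^{(j)}$ that is unbounded at $t=0$. For such a branch, $x_i^{(j)}/(T-\ell(x^{(j)}))$ tends to a constant. Let $w_{\ell,i}^*$ be the Laurent coefficient of $w_{\ell,i}$ of the same order as $w_\ell^*$. Letting $t\to0$ and using Proposition~\ref{p:curve}, we get
\[
\frac{w_{\ell,i}^*}{w_\ell^*}=c_i+\sum_{y\in Y}\frac{m_y\,y_i}{T-\ell(y)},\qquad
\frac{(w_\ell^*)'}{w_\ell^*}=\sum_{y\in Y}\frac{m_y}{T-\ell(y)},
\]
where $c_i$ is a constant and $m_y\ge1$ counts the branches tending to $y$. Thus $y_i$ is a quotient of two residues. Greatest common divisors and one modular inversion now give a representation of $Y$. This proves the following.

\begin{proposition}\label{p:compute}
A probabilistic algorithm computes a univariate representation of $Y$, and $w_g^*$ for any $g$ as above, in time $L\nu^{O(1)}\delta^2$.
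\end{proposition}

\subsection{Sample points for all sign conditions}

In this subsection $G=0$. A \emph{sign condition} prescribes the sign of each $P_i$. We identify it with the set of points of $V_\R$ satisfying it, and call it \emph{consistent} if this set is not empty.

\begin{lemma}\label{l:patterns}
At most $\mu$ zero patterns occur on $V_\R$.
\end{lemma}
\begin{proof}
Let $z\in V_\R$ and $I=I(z)$. For $a\in\R^n$ close to $z$, a point $x$ of $V_I$ nearest to $a$ is close to $z$, so it has pattern $I$. Lemma~\ref{l:multiplier} with $\phi=\|X-a\|^2/2$ and $t\to0$ gives $(x,a-x)\in\Lambda_{0,0}$. So the constructible subset of $\Lambda_{0,0}$ with pattern $I$ dominates $\C^n$ under $(x,\xi)\mapsto x+\xi$, and has dimension $n$. By Lemma~\ref{l:degree}, for $u^0=0$ and generic $q$ the set $Y$ contains a point with pattern $I$. Since $\#Y\le\mu$, the claim follows.
\end{proof}

Given $I$, put $u_i^0=0$ for $i\in I$ and $u_j^0=-1$ otherwise. Let $C$ be a connected component of a sign condition with pattern $I$. It is open in $V_I$. On $C$, the function $q-\sum_{j\notin I}\log|P_j|$ tends to $+\infty$ at infinity and at $\overline C\setminus C$, so it has a minimizer $z$. Lemma~\ref{l:multiplier} with $t\to0$ gives $z\in Y$. Hence one call of Proposition~\ref{p:compute} samples all these components, and Theorem~\ref{t:tools}(iii) lists the consistent sign conditions with pattern $I$.

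We find the patterns of $P_1,\dots,P_j$ for $j=0,\dots,s$ in turn, testing both extensions of each pattern already found. By Lemma~\ref{l:patterns} and Corollary~\ref{c:change}, this takes at most $2s\mu+1$ calls, each of degree at most $\delta$. We have proved the following.

\begin{theorem}\label{t:signs}
Assume Condition R. A probabilistic algorithm computes in time $L\nu^{O(1)}\delta^3$ all consistent sign conditions on $P_1,\dots,P_s$, together with at most $\mu$ univariate representations whose real points meet every connected component of each of them.
\end{theorem}

\section{Optimization}

From now on $S\subset V_\R$ is a closed set which is a union of sign conditions. We assume that membership in $S$ can be decided from the signs of the $P_i$ in time $L\nu^{O(1)}$. This covers every system of equations and non-strict inequalities. Put $G^*:=\inf_SG$. We take $u^0=0$ and choose $q$ and $b$ as before.

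\subsection{Geometric considerations}

Call a nonempty closed set $C\subset S$ \emph{minimizing} if $G$ has a constant value $c$ on $C$, and $G>c$ on $(S\cap O)\setminus C$ for some open set $O\supset C$. Each connected component of the set of global minimizers is minimizing. A point $y$ is an \emph{isolated local minimizer} if $\{y\}$ is minimizing.

\begin{lemma}\label{l:min}
Every minimizing set meets $Y$.
\end{lemma}
\begin{proof}
Let $z$ minimize $q$ on $C$, and take a closed ball around $z$ inside $O$. For $t>0$ let $x_t$ minimize $G/t+q+\|x-z\|^2$ on the part of $S$ in this ball. Then $G(x_t)\ge c$ and
\[
(G(x_t)-c)/t+q(x_t)+\|x_t-z\|^2\le q(z).
\]
A cluster point $x$ for $t\to0$ thus has $G(x)=c$ and lies in $C$. It satisfies $q(x)+\|x-z\|^2\le q(z)\le q(x)$, so $x_t\to z$.

For small $t$ the point $x_t$ is interior to the ball. Near $x_t$ the signs of all $P_i$ are constant on $V_{I(x_t)}$, so this set is locally contained in $S$. Lemma~\ref{l:multiplier} gives $(x_t,-\nabla q(x_t)-2(x_t-z),t,0)\in\Lambda$. In the limit we get $z\in Y$.
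\end{proof}

An infimum that is not attained will be read off the values of $\Phi:=G+tq$ on $\Gamma$. To compute them by Proposition~\ref{p:compute}, we need that $\Phi$ separates a fibre.

\begin{lemma}\label{l:separate}
For generic $(t,u,q)$, the function $\Phi$ is injective on $\Crit(t,u,q)$.
\end{lemma}
\begin{proof}
Otherwise there are two distinct critical points $x,x'$, depending holomorphically on $(t,u,q)$ in an open ball, with $\Phi(x)=\Phi(x')$ identically. Choose holomorphic logarithms and put $\lambda_i:=\log P_i(x)-\log P_i(x')$. The difference of the critical values is then
\[
\psi:=\Psi(x)-\Psi(x')=\sum_iu_i\lambda_i .
\]
Since $x$ and $x'$ are critical, $\partial\psi/\partial u_i=\lambda_i$. Likewise, the derivative of $\psi$ with respect to the coefficient in $q$ of a monomial $\mathfrak m$ is $\mathfrak m(x)-\mathfrak m(x')$.

By Euler's relation, $\psi$ is locally homogeneous of degree one in $u$. Write $x=y+v$ and $x'=y-v$, so that $v\ne0$. If $u$ is multiplied by a scalar $z$ near $1$, then $\lambda_i$ is unchanged, while $v$ and $xx^T-x'x'^T=2(vy^T+yv^T)$ are multiplied by $z$. The map $y\mapsto vy^T+yv^T$ is injective, so $y$ is unchanged.

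The nonzero polynomial $f(z):=P_i(y+zv)$ therefore satisfies $f(z)=e^{\lambda_i}f(-z)$. This forces $e^{2\lambda_i}=1$, and by continuity $\lambda_i$ is constant on the ball. Then $\psi$ does not depend on $q$. Differentiating with respect to the linear coefficients of $q$ gives $x=x'$, a contradiction.
\end{proof}

\begin{lemma}\label{l:inf}
If $G^*$ is finite, it is a root of the nonzero polynomial $R:=w_\Phi^*$.
\end{lemma}
\begin{proof}
Multiply $\prod_{x\in\Crit(t,u,q)}(T-\Phi(x,t))\in\C(t,u)[T]$ by the least common denominator $\pi(t,u)$ of its coefficients, and call the result $\Pi(T,t,u)$. Every irreducible factor of $\Pi$ involves $T$, and every component of $Z_q^\circ$ dominates the $(t,u)$--space. Hence $\{\Pi=0\}$ is the closure of the image of $Z_q^\circ$ under $(\Phi,t,u)$. By Lemma~\ref{l:generic} it contains the image of $Z_q$.

We claim that $\Pi(T,0,0)\ne0$. Otherwise $\{\Pi=0\}$ contains the line $\{t=0,u=0\}$. The closure in $\PP^n\times\C^{s+2}$ of the set of points $(x,\Phi,t,u)$ with $(x,t,u)\in Z_q^\circ$ is proper over $\C^{s+2}$. So one of its components contains an irreducible subvariety $K$ which maps onto that line. Let $E$ be a divisor over $K$. Then $t$ and the $u_i$ vanish on $E$, whereas $\Phi$ is holomorphic and not constant on $E$. The critical point equation $dG+t\,dq+\sum tu_i\,d\log P_i=0$ gives
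\[
d\Phi=tq\;d\log t-\sum_itu_i\,d\log P_i .
\]
The sum is negligible by Lemma~\ref{l:forms}(a), so $tq\,d\log t$ is holomorphic. By part (b), $tq$ vanishes on $E$. By part (a) again, $d\Phi$ is negligible. So $\Phi$ is constant on $E$, and this contradiction proves the claim.

We have $w_\Phi=\Pi(T,t,tb)/\pi(t,tb)$. Here $\pi(t_0,t_0b)\ne0$, because the fibre at $(t_0,t_0b)$ has $\mu$ nondegenerate points. By the claim, $R$ is a nonzero constant multiple of $\Pi(T,0,0)$.

Let $G^*$ be finite. For $t>0$ the function $G+tq$ attains its minimum $v(t)$ on $S$ at some point $x_t$. As in Lemma~\ref{l:min}, the multiplier rule gives $(x_t,t,0)\in Z_q$, whence $\Pi(v(t),t,0)=0$. For every $x\in S$ we have $G^*\le v(t)\le G(x)+tq(x)$. So $v(t)\to G^*$ as $t\to0$, and $\Pi(G^*,0,0)=0$.
\end{proof}

\subsection{Algorithms}

Both algorithms use an \emph{emptiness test}. For the objective $0$, a nonempty $S$ is itself minimizing, so it meets the corresponding set $Y$. Proposition~\ref{p:compute} and Theorem~\ref{t:tools}(iii) thus decide whether $S$ is empty in time $L\nu^{O(1)}\delta^2$.

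By Corollary~\ref{c:change}, the same bound holds after adding at most three constraints $G\le c$ or $q'\le c$, with $q'\in\mathcal Q$ and $c$ rational. It does not depend on the size of their coefficients. Each constant $c$ must avoid at most $d^p$ values, one for each component of $M$, in order to preserve Condition~R. Below these constants may vary in intervals, and we draw them at random.

\subsubsection{The isolated local minimizers}

By Lemma~\ref{l:min}, all isolated local minimizers are among the at most $\mu$ points of $Y\cap S$. The coordinates of such a point $y$ are short numbers. Hence the set
\[
\rho_y:=\{\|x-y\|\mid x\in S,\ G(x)\le G(y)\}
\]
is defined by a short formula. As in Subsection~\ref{ss:tools} we compute a power $r$ of $1/2$ such that $(0,4r]$ contains no boundary point of any $\rho_y$.

If $y$ is not an isolated local minimizer, then $(0,4r]\subset\rho_y$. If it is one, then $(0,4r]$ misses $\rho_y$, so $G-G(y)$ is positive on the compact set $S\cap\{r/2\le\|x-y\|\le4r\}$. When this set is nonempty, the minimum of $G-G(y)$ on it is a short number. It exceeds a bound $\eps>0$ which we compute beforehand.

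Now find $y'\in\Q^n$ with $\|y-y'\|\le r/2$. Choose rational numbers $c\in(G(y),G(y)+\eps)$, $r_1\in[r,3r/2]$ and $r_2\in[5r/2,3r]$, and consider
\[
S\cap\{G\le c\}\cap\{r_1^2\le\|x-y'\|^2\le r_2^2\}.
\]
The shell contains the sphere of radius $2r$ around $y$ and lies in $\{r/2\le\|x-y\|\le4r\}$. So this set is empty exactly when $y$ is an isolated local minimizer. One emptiness test for each candidate yields the following.

\begin{theorem}\label{t:local}
Assume Condition R. A probabilistic algorithm computes exactly the isolated local minimizers of $G$ on $S$ in time $L(\nu\log h)^{O(1)}\delta^3$.
\end{theorem}

\subsubsection{The infimum and the global minimizers}

First test whether $S$ is empty. If it is not, compute $Y$ and $R$ by Proposition~\ref{p:compute} and Lemma~\ref{l:separate}. The roots of $R$ are the finite limits of $\Phi$ on $\Gamma$ for $t\to0$, so they form a set defined by a short formula. Approximate them, and separate the real roots $r_1,\dots,r_k$ by rational numbers
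\[
c_0<r_1<c_1<\dots<r_k<c_k .
\]
If $k=0$, or if $S\cap\{G\le c_0\}$ is not empty, then $G^*=-\infty$ by Lemma~\ref{l:inf}. Otherwise $G^*$ is finite. It equals $r_j$, where $j$ is the least index with $S\cap\{G\le c_j\}\ne\emptyset$. Bisection finds $j$ with $O(1+\log\mu)$ emptiness tests.

Finally, select the points $y\in Y\cap S$ with $G(y)=G^*$. This is a comparison of short numbers. By Lemma~\ref{l:min}, the selected points meet every connected component of the set of minimizers. In particular there are none exactly when $G^*$ is not attained. We have arrived at our main result.

\begin{theorem}\label{t:global}
Let $G,F_1,\dots,F_p,P_1,\dots,P_s\in\Q[X_1,\dots,X_n]$ have degree at most $d$ and coefficient bit length at most $h$, and let them be given by a circuit of size $L$. Assume Condition R, which is no restriction for $p=0$. Let $\delta$ be the degree of these data, let $\nu=n(s+1)d$, and let $S\subset V_\R$ be a closed union of sign conditions on $P_1,\dots,P_s$, given as above.

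There is a probabilistic algorithm which, in time
\[
L\,(\nu\log h)^{O(1)}\,\delta^2,
\]
computes $\inf_SG\in\R\cup\{\pm\infty\}$ exactly and decides whether it is attained. If so, it returns a real algebraic point in every connected component of the set of global minimizers.
\end{theorem}

\paragraph{The case treated in \cite{BGHS}.} Let $s=0$ and suppose that the minimum is attained. Then $h$ is not needed. All real points of $Y$ are feasible. Cauchy's bound gives $N\ge1$ with $|G|,|\ell|\le N$ on $Y$. Let $\chi$ be the monic squarefree polynomial with root set $G(Y)$. Its roots are at least $\eta:=|\operatorname{disc}\chi|/(2N)^{\mu^2}$ apart. Hence $G+\eta\ell/(3N)$ separates $Y$ and preserves strict inequalities between the values of $G$ at real points. In the representation of $Y$ with respect to this element, \emph{the smallest real root} specifies a global minimizer. With this encoding of the output the time is $L(nd)^{O(1)}\delta^2$.

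\subsection{The size of the degree}\label{ss:size}

Let $s=0$ and $1\le p<n$. Let $\Delta_0$ be the minor of $J$ on the columns $1,\dots,p$. Let $M_k$ be the minor on the columns $1,\dots,p,p+k$ of the matrix obtained by appending the row $\nabla G$ to $J$. The degree $\delta_*$ of \cite[Section 3.2.2]{BGHS} is the maximal degree in a list of varieties that includes
\begin{equation}\label{e:old}
\begin{gathered}
\{F_1=\dots=F_j=0,\ \Delta_0\ne0\},\quad j\le p,\\
\{F_1=\dots=F_p=M_1=\dots=M_k=0,\ \Delta_0\ne0\},\quad k\le n-p.
\end{gathered}
\end{equation}
The list also contains the generic dual polar varieties of the latter sets, which we shall not need. The hypothesis on $G$ in the next statement follows from their Condition~B.

\begin{proposition}\label{p:compare}
Let $s=0$ and $1\le p<n$, and let $G$ be constant on no component of $M$. In generic linear coordinates, $\delta\le n^2d\,\delta_*$.
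\end{proposition}
\begin{proof}
In generic coordinates $\Delta_0$ vanishes on no component of the sets defining $\delta_F$, so $\delta_F\le\delta_*$.

Let $M'$ be the dense open subset of $M$ where $\nabla G\notin N_x$. Let $K$ be the closure of $\{(x,\xi)\mid x\in M',\ \xi\in\C\nabla G(x)+N_x\}$. It has pure dimension $n+1$ and contains $\Lambda^\circ_1$, the fibre at $t=1$. Append the row $\xi-\nabla G$ to $J$. A generic combination of the maximal minors of this matrix vanishes on $\Lambda_1^\circ$ and on no component of $K$. All fibres $\Lambda_t^\circ$ are linearly isomorphic, so Lemma~\ref{l:degree} and the B\'ezout Inequality give $\mu\le(p+1)d\deg K$.

Being a cone in $\xi$, the set $K$ defines an $n$--dimensional subvariety of $\PP^n\times\PP^{n-1}$. By a theorem of van der Waerden \cite{vdW}, $\deg K$ is the sum of the bidegrees of this subvariety. As $\dim M=n-p$, only the bidegrees $\kappa_k$, $0\le k<n-p$, can be nonzero, where $\kappa_k$ counts the points on $p+k$ generic hyperplanes in $\xi$ and $n-p-k$ generic hyperplanes in $x$. In generic coordinates the former may be taken to be $\xi_1=\dots=\xi_{p+k}=0$.

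By genericity, each counted point has $x\in M'$ and $\xi\notin N_x$. Since the intersection is finite, the vectors of $\C\nabla G(x)+N_x$ whose first $p+k$ coordinates vanish form exactly the line $\C\xi$. So $x$ determines the point, and the first $p+k$ columns of $J(x)$ have rank $p$. A generic change among the first $p+k$ coordinates then gives $\Delta_0(x)\ne0$.

On $M'\cap\{\Delta_0\ne0\}$, the equations $M_1=\dots=M_k=0$ say precisely that a nonzero vector of this kind exists. Hence our $\kappa_k$ points are isolated points of a linear section of one of the sets \eqref{e:old}. So $\kappa_k\le\delta_*$, and $\mu\le(p+1)(n-p)d\,\delta_*$.
\end{proof}

Adding a polynomial of $\mathcal Q$ to $G$ does not change $\mu$. Among the problems obtained in this way, $\mu$ is also a lower bound for the size of the output.

\begin{proposition}
Let $s=0$, let $M$ be irreducible, and let $G$ be bounded below on $V_\R\neq\emptyset$. There is a rational $q\in\mathcal Q$ such that $G+q$ attains its minimum on $V_\R$, and any univariate representation of a set containing a minimizer has degree at least $\mu$.
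\end{proposition}
\begin{proof}
The variety of pairs $(x,q)$ with $x$ critical for $G+q$ is an affine bundle over $M$. So it is irreducible, and it has degree $\mu$ over $\mathcal Q$. By Hilbert's irreducibility theorem \cite[Chapter 9]{La}, the critical points form one Galois orbit of size $\mu$ for a set of rational $q$ which is dense in the Euclidean topology of the real points of $\mathcal Q$. Choose such a $q$ with positive definite Hessian. Then the minimum is attained, and each minimizer belongs to that orbit.
\end{proof}

We end with a class of examples, with arbitrary singularities, where $\delta$ is small. Let $p=0$ and let $\mathbf Q=(Q_1,\dots,Q_k)$ be quadratic polynomials. Let $G=g(\mathbf Q)$ and $P_i=f_i(\mathbf Q)$, with $g$ and the $f_i$ of degree at most $e\ge1$. With $\varphi:=g+\sum u_i\log f_i$, the critical points are given by
\[
\nabla q(x)+\sum_jy_j\nabla Q_j(x)=0,\qquad z=\mathbf Q(x),\qquad y=\nabla\varphi(z).
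\]
The first equation is linear in $x$. By Lemma~\ref{l:generic}, its matrix is invertible at all critical points for generic $(u,q)$. Eliminating $x$ by Cramer's rule leaves, in the $2k$ unknowns $(y,z)$, $k$ equations of degree at most $2n+1$ and $k$ of degree at most $(s+1)e$. Therefore
\[
\delta\le\bigl((2n+1)(s+1)e\bigr)^k .
\]
For fixed $k$, Theorems~\ref{t:signs}, \ref{t:local} and~\ref{t:global} thus need only polynomially many operations. Grigoriev and Pasechnik \cite{GP} obtained a bound of this type for sampling such algebraic sets when $\mathbf Q$ is given. Our algorithms need not know $\mathbf Q$, or even that it exists.

\section{Conclusion}

The number of critical points of one generic barrier function, together with the degree of the ambient equations, controls the cost of exact polynomial optimization. This holds however degenerate the constraints and the critical locus are, and whether or not the infimum is attained.

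Three questions remain open here. The first is the gap between the lower bound $\mu$ and the upper bound $\delta^2$. The second is whether the factor $(\log h)^{O(1)}$, which in Theorem~\ref{t:global} serves only to locate and order real algebraic numbers, can be removed while keeping the exponent two. The third is an intrinsic bound for the bit complexity, which would require an arithmetic counterpart of Lemma~\ref{l:family}.

\end{document}
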